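# Linking Random Known Inputs Under Euclidean Distance-Preserving Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attacker who knows some original records must link them to their images before she can invert a distance-preserving perturbation. We bound the number of linkings consistent with the distances, when the dataset consists of $m$ distinct records in a fixed dimension $n$ and the known inputs are a uniformly random sample of it. Suppose no hyperplane contains more than a fraction $\beta<1$ of the records. Then a number of inputs depending only on $n,\beta,\epsilon$ leaves $O(m^{1/(1-\beta)+\epsilon})$ linkings with probability $1-\epsilon$. For even $n$ this exponent is attained as $\beta$ tends to any of $0,\frac12,\frac23,\dots,1-\frac2n$. For records in general position, $n+1$ inputs already leave $O(m^{1+\epsilon})$ linkings in expectation. To prove this we extend the Guth–Katz bound on rigid motions to every dimension, for sets in general position and with a loss of $m^\epsilon$. For $\beta\le\frac12$, we show that $200n$ inputs leave $m^{O(\sqrt{n\log n})}$ linkings with probability $1-2e^{-4n}$. The results bound the number of linkings, not the time needed to find them.

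## 1. Introduction

A data owner who wants others to cluster a private dataset can apply a secret rigid motion to the records, shuffle them, and publish the result. Distance-based analysis is unaffected. The protection comes only from the secrecy of the motion and of the shuffle.

Giannella, Liu and Kargupta [1] studied an attacker who knows a few original records but not their images. She first searches for *valid assignments*, which match her known inputs to released records with the same pairwise distances. Once $n+1$ affinely independent inputs are linked, the whole dataset is exposed. So against an attacker with that many inputs, the owner's only defense is that many assignments are valid. In the experiments of [1] the known inputs were drawn at random and linking almost always succeeded, but the only general bound given there is $m^a$ for $a$ inputs.

How ambiguous can linking be? For badly chosen inputs the number of valid assignments can have order $m^{n/2}$, however many inputs are known. We show that random inputs behave very differently, without assuming any generative model for the data.

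**Summary of contributions:** Let $V$ be the number of valid assignments for uniformly random known inputs, with $n$ fixed.

1. If no hyperplane holds more than a fraction $\beta<1$ of the records, a number of inputs independent of $m$ gives $V=O(m^{1/(1-\beta)+\epsilon})$ with probability $1-\epsilon$. The dimension disappears from the exponent.
2. If the records are in general position, $n+1$ inputs give $\mathbb EV=O(m^{1+\epsilon})$. This is the fewest inputs that can determine a motion, and the exponent is optimal for even $n$.
3. Without general position, $O(n)$ inputs give weaker bounds. With $200n$ inputs the exponent is $O(\sqrt{n\log n})$ whenever $\beta\le\frac12$. On the integer grid, $2n+2$ inputs give exponent at most $1+\ln n+\epsilon$, whereas $n/2$ inputs give at least $n/4$.

**Paper organization:** Section 2 reviews related work and Section 3 sets up the problem. Section 4 states and proves the upper bounds. Section 5 gives lower bounds, and Section 6 concludes. Two geometric lemmas are proved in the appendix.

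## 2. Related Work

### 2.1. Attacks on Distance-Preserving Perturbation

Liu *et al.* [2] and Chen *et al.* [3] assume that the known inputs are already linked. Wong *et al.* [4] and Giannella *et al.* [1] link them by comparing distances. Our results quantify the ambiguity left by that step.

### 2.2. Counting Congruences

**Worst-case inputs:** Bounding $V$ for arbitrary inputs is the Erdős–Purdy problem on congruent simplices. Agarwal and Sharir [5] treated low dimensions. Frankl and Kupavskii [6] proved $O(m^{5n/8+a/8+\epsilon})$ for simplices with $a\le n+1$ vertices. Lenz's construction shows that the exponent must grow linearly with $n$.

**Motions with many matches:** In the plane, Guth and Katz [8] completed a program of Elekes and Sharir [7] by showing that $O(m^3/k^2)$ motions carry at least $k\ge2$ points of an $m$-point set into the set. Rudnev [9] deduced a sharp bound for distinct triangles. Theorem 4.7 is an $n$-dimensional counterpart for sets with few points on a hyperplane. A recent preprint [10] proves the distinct-distances conjecture in higher dimensions. That statement concerns pairs of points and is not used here.

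**Methods:** Charging a transformation to the cells of a partition is due to Solymosi and Tardos [11]. Viewing a planar motion as a joint is from [7]. The joints bound we need is a case of a theorem of Chao and Yu [13], whose proof uses the method of Tidor, Yu and Zhao [12]. Our partition lemma uses the induction on varieties of Fox *et al.* [19]. The first step in the proof of Theorem 4.1 follows Murphy's Balog–Szemerédi–Gowers argument for group actions [14]. Lemma 4.9 uses entropy conditioning as in Raghavendra and Tan [20].

## 3. Distance-Preserving Perturbation and Valid Assignments

### 3.1. Notation and Conventions

The dimension $n\ge2$ is fixed. Constants $C,c>0$ may depend on $n$ and other fixed parameters, but never on $m$ or the dataset. Logarithms are natural, and $H$ and $I$ denote entropy and mutual information.

A *motion* is an isometry of $\mathbb R^n$. A set *spans* if its affine hull is $\mathbb R^n$. A finite set is *$\theta$-spread* if no hyperplane contains more than a fraction $\theta$ of it. Two sets are *orthogonal* if the differences of points in one are orthogonal to those in the other.

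Given a list of *anchor* points, the *label* of $x$ is its vector of distances to the anchors. Points with equal labels form a *class*. The function $x\mapsto\|x-y\|^2-\|x-y_0\|^2$ is affine, with linear part $-2\langle x,y-y_0\rangle$. Hence every class is orthogonal to the affine hull of the anchors.

### 3.2. Valid Assignments

The private dataset $X\subset\mathbb R^n$ has $m$ distinct records. The owner publishes its image under a secret motion, in a secret order. The attacker knows a uniformly random sequence of $a\le m$ distinct records. An assignment of these to released records is *valid* if it preserves their pairwise distances, and $V$ counts the valid assignments.

The *overlap* of a motion $g$ is
$$O(g)=\{x\in X: gx\in X\}.$$
If the known inputs span, $V$ equals the number of motions whose overlap contains all of them. Further inputs can then only decrease $V$. So it suffices to prove each theorem below for its smallest value of $a$.

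### 3.3. Privacy Breach

When the inputs span, every valid assignment gives a candidate for the entire dataset, and one candidate is exact. By choosing uniformly, the attacker recovers every record without error with probability at least $1/V$.

Suppose also that $|O(g)|\le qm$ for every $g$ other than the identity. Then, after $s$ further random inputs, a wrong assignment survives with probability at most $Vq^s$.

### 3.4. Example

Let $n$ be even and let $t\le n/2$ divide $m$. Split $\mathbb R^n$ into $t$ orthogonal subspaces of even dimension. In a subspace of dimension $2d$, place $m/t$ records at equally spaced values of $\phi$ on the closed curve
$$(\cos\phi,\sin\phi,\dots,\cos d\phi,\sin d\phi).$$
The normal of any hyperplane has a nonzero component in some subspace, so the hyperplane contains at most $n$ records of that curve. Thus $X$ is $(1-1/t+n/m)$-spread. Each curve can be shifted along itself independently of the others. Spanning inputs therefore have $V\ge(m/t)^t$.

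## 4. Known Input Attack with Random Inputs

**Theorem 4.1.** *For every $\beta<1$ and $\epsilon>0$ there are $a_0$ and $C$, depending only on $n,\beta,\epsilon$, with the following property. If $X$ is $\beta$-spread and $a\ge a_0$, then with probability at least $1-\epsilon$,*
$$V\le C\,m^{1/(1-\beta)+\epsilon}.$$

**Theorem 4.2.** *Suppose no hyperplane contains more than $b$ records, and let $a\ge n+1$. Let $E$ be the event that the first $n+1$ inputs span. Then $\Pr(E)\ge1-nb/m$, and for every $\epsilon>0$,*
$$\mathbb E[V\mathbf 1_E]\le C\,b^n m^{1+\epsilon}.$$
*In general position, $b=n$ and $E$ always holds.*

Let $y_t(X)$ be the largest $y$ such that $X$ has $t$ mutually orthogonal subsets of at least $y$ records each. In particular, $y_1(X)=m$.

**Theorem 4.3.**

*(a) Let $X$ be arbitrary and $a\ge2n+2$. Let $E$ be the event that the first $n+1$ inputs span and the next $n+1$ also span. For every $\epsilon>0$,*
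$$\mathbb E[V\mathbf 1_E]\le C\,m^\epsilon\prod_{t=1}^n y_t(X).$$

*(b) Let $X$ be $\frac12$-spread and $a\ge200n$. With probability at least $1-2e^{-4n}$,*
$$V\le C\,m^{48\sqrt{n(1+\ln n)}+3}.$$

### 4.1. The Core of an Overlap

An overlap may concentrate on a hyperplane even when $X$ does not. The next lemma lets us work with a spread part of it.

**Lemma 4.4.** *Let $X$ be $\beta$-spread, $0<\zeta<(1-\beta)/2$ and $\zeta a\ge n$. Let $E$ be the event that the known inputs are $(\beta+\zeta)$-spread. For each motion $g$, fix a maximal $(\beta+2\zeta)$-spread subset $O^*(g)\subseteq O(g)$, possibly empty, called its core. Then:*

1. $\Pr(E^c)\le\binom an\exp(-2(\zeta a-n)^2/a)$.
2. *The probability that $E$ holds and all inputs lie in $O(g)$ is at most $2^a(|O^*(g)|/m)^{\zeta a}$.*

**Proof:** If $E$ fails, the affine hull of some $n$ inputs contains more than $(\beta+\zeta)a$ inputs. Given those $n$ inputs, their hull contains at most a fraction $\beta$ of the remaining records. Hoeffding's inequality for sampling without replacement and a union bound give the first claim.

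Now suppose $E$ holds, all inputs lie in $O(g)$, and fewer than $\zeta a$ lie in the core. Since $\beta+\zeta\le(\beta+2\zeta)(1-\zeta)$, the other inputs form a $(\beta+2\zeta)$-spread set. Adding them to the core contradicts maximality. So at least $\zeta a$ inputs lie in the core, which gives the second claim. ∎

### 4.2. A Dimension-Free Exponent

We use two published results.

- **(F1)** Suppose a finite set $A\subset GL_d(\mathbb C)$ has at least $|A|^3/K$ quadruples with $g_1^{-1}g_2=g_3^{-1}g_4$, where $K\ge2$. Then some left coset of a nilpotent subgroup contains at least $K^{-C_d}|A|$ elements of $A$. This combines the noncommutative Balog–Szemerédi–Gowers theorem [15] with the structure theorem for approximate subgroups of $GL_d(\mathbb C)$ [16].
- **(F2)** A solvable subgroup of $GL_d(\mathbb C)$ has a triangularizable subgroup whose index is bounded in terms of $d$ (Mal'cev; see [17]).

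We regard motions as elements of $GL_{n+1}(\mathbb C)$.

**Proof of Theorem 4.1:** Choose $\zeta>0$ so that $p=1-\beta-2\zeta$ is positive and $1/p\le1/(1-\beta)+\epsilon$. Let $0<\delta\le p\epsilon$ be fixed below, and put
$$\mathcal G=\{g:|O^*(g)|\ge m^{1-\delta}\}.$$
At most $m^{2n+2}$ motions have a spanning overlap. If $a\ge(2n+2)/(\delta\zeta)$, Lemma 4.4 shows that motions outside $\mathcal G$ contribute at most $2^a$ to $\mathbb E[V\mathbf 1_E]$. Also, $\Pr(E^c)\to0$ as $a\to\infty$. By Markov's inequality and a change of $\epsilon$, it suffices to prove
$$|\mathcal G|\le Cm^{(1+\delta)/p+\epsilon}.\tag{1}$$

*Step 1: a nilpotent coset.* Let $\Omega$ be the set of spanning $(n+1)$-tuples of records, and let
$$\mathrm{Sym}(\alpha)=\{g:|\Omega\cap g\Omega|\ge\alpha|\Omega|\}.$$
A core of size $k$ contains at least $p^nk^{n+1}$ spanning tuples. Hence $\mathcal G\subseteq\mathrm{Sym}(\alpha_0)$ with $\alpha_0=p^nm^{-(n+1)\delta}$.

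Put $A_0=\mathcal G$ and $\alpha_{i+1}=\alpha_i^2/2$. If $A_i\subseteq\mathrm{Sym}(\alpha_i)$, Cauchy–Schwarz gives
$$\sum_{g,g'\in A_i}|\Omega\cap g\Omega\cap g'\Omega|\ge\alpha_i^2|A_i|^2|\Omega|.$$
So at least $\alpha_{i+1}|A_i|^2$ pairs have $g^{-1}g'\in\mathrm{Sym}(\alpha_{i+1})$. Group these quotients dyadically by their number of representations, and let $A_{i+1}$ be the group that accounts for the most pairs.

Run $J$ such steps. In each one, $A_{i+1}$ accounts for at least a fraction $\theta=c\alpha_J/\log m$ of all pairs from $A_i$. Every $A_i$ has at most $m^{2n+2}$ elements, so some $i<J$ has $|A_{i+1}|\le m^{(2n+2)/J}|A_i|$. By Cauchy–Schwarz, (F1) applies to this $A_i$ with $K=2\theta^{-2}m^{(2n+2)/J}$.

Suppose a coset $hN$ contains a fraction $\rho$ of $A_{j+1}$. Then at least a fraction $\rho\theta/2$ of the pairs from $A_j$ have their quotient in $hN$. So some coset $ghN$ contains that fraction of $A_j$. Descending to $A_0$, we find a nilpotent coset containing a fraction $(\theta/2)^JK^{-C_{n+1}}$ of $\mathcal G$. Taking $J$ large and then $\delta$ small makes this fraction at least $cm^{-\epsilon}$.

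*Step 2: the structure of $N$.* A triangularizable group of unitary matrices is diagonalizable. By (F2), at the cost of a constant factor, we may assume that the linear parts of the elements of $N$ commute. Then $\mathbb R^n$ is an orthogonal sum of lines and planes $U_j$, on each of which $N$ acts by real or complex maps $z\mapsto\lambda z+\tau$.

Suppose the action on $U_j$ includes a map with $\lambda\ne1$. Then it includes no nontrivial translation, since iterated commutators of the two would never vanish. All commutators are translations, so the action is abelian and has a common fixed point. Otherwise the action consists of translations.

In both cases there is a hyperplane $F_j$ with the following property. For $g\in hN$ and $x\notin F_j$, the pair $(x,gx)$ determines the action $g_j$ of $h^{-1}g$ on $U_j$.

*Step 3: entropy.* Choose $g$ uniformly from $\mathcal G\cap hN$ and $x$ uniformly from $O^*(g)$, and put $z=(x,gx)$. Then
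$$I(g;z)=H(z)-H(z\mid g)\le(1+\delta)\log m.$$
Given $g$, we have $x\notin F_j$ with probability at least $p$. Using extra randomness, shrink this event to one of conditional probability exactly $p$. The smaller event is independent of $g$, and on it $z$ determines $g_j$. Therefore
$$H(g_j\mid z,g_{<j})\le\log2+(1-p)H(g_j\mid g_{<j}).$$
Summing over $j$ gives $I(g;z)\ge pH(g)-n\log2$. Hence $|\mathcal G\cap hN|\le Cm^{(1+\delta)/p}$, which proves (1). ∎

### 4.3. Linking with $n+1$ Inputs

The preceding proof needs a large $a_0$. The remaining proofs are geometric. They rest on two lemmas proved in the appendix.

**Lemma 4.5.** *For each $\eta>0$ there is $C\ge1$ with the following property. For finite $P,P'\subset\mathbb R^n$ and $r\ge1$, the product $P\times P'$ can be partitioned into at most $Cr^{2+\eta}$ cells $Q\times Q'$ such that:*

- $|Q|\le\max(1,|P|/r)$ *and* $|Q'|\le\max(1,|P'|/r)$;
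- *the graph of any motion meets at most $Cr^{1+\eta}$ cells.*

**Lemma 4.6.** *If $|P|,|P'|\le p$, there are at most $Cp^{n+1}$ motions $g$ for which $P\cap g^{-1}P'$ spans.*

**Theorem 4.7.** *If no hyperplane contains more than $b$ points of $X$, then for every $\epsilon>0$,*
$$\sum_{g:\ O(g)\text{ spans}}|O(g)|^n\le C\,b^nm^{n+1+\epsilon}.$$

**Proof:** For $P,P'\subseteq X$ put $k(g)=|P\cap g^{-1}P'|$. Let $M(p)$ be the largest value of $\sum_gk(g)^n$ over all $|P|,|P'|\le p$, where the sum runs over the $g$ for which $P\cap g^{-1}P'$ spans. Then $M(p)=0$ for $p<n+1$.

Apply Lemma 4.5 with a constant $r$, and write $L=Cr^{1+\eta}$. By Lemma 4.6, motions with $k(g)\le2bL$ contribute at most $C_rb^np^{n+1}$.

For any other motion, let $k_c(g)$ count the points of its graph in the cell $c$. At least half of these $k(g)$ points lie in cells with $k_c(g)>b$. By Hölder's inequality,
$$k(g)^n\le2^nL^{n-1}\sum_{c:\,k_c(g)>b}k_c(g)^n.$$
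Any set of more than $b$ records spans. Summing over motions and cells gives
$$M(p)\le C'r^{n+1+n\eta}M(p/r)+C_rb^np^{n+1},$$
where $C'$ does not depend on $r$. Fix $r$ with $r^\eta\ge2C'$. Induction gives $M(p)\le2C_rb^np^{n+1+(n+1)\eta}$. ∎

**Proof of Theorem 4.2:** Each of the inputs $2,\dots,n+1$ lies in the affine hull of its predecessors with probability at most $b/m$. Also,
$$\mathbb E[V\mathbf 1_E]\le\sum_{g:\ O(g)\text{ spans}}\left(\frac{|O(g)|}m\right)^{n+1}\le m^{-n}\sum_{g:\ O(g)\text{ spans}}|O(g)|^n.$$
Now apply Theorem 4.7. ∎

*Comment:* For $k>b$, Theorem 4.7 shows that at most $Cb^nm^{n+1+\epsilon}/k^n$ motions match $k$ or more points. By Cauchy–Schwarz, Theorem 4.2 shows that $m>n$ points in general position determine at least $cm^{n-\epsilon}$ pairwise non-congruent $n$-simplices.

### 4.4. Encoding a Motion

Without general position, the matched points in a cell need not span. We instead describe a motion one dimension at a time.

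For a finite set $O$ and $0\le j\le n$, let $k_j(O)$ be the least number of points of $O$ outside a flat of dimension less than $j$. Thus $|O|=k_0(O)\ge\dots\ge k_n(O)$.

**Lemma 4.8.** *Let $T\ge0$ be an integer, $0<\kappa_0,\dots,\kappa_n\le m$ and $y_1,\dots,y_n\ge1$. Suppose every $g$ in a set $\mathcal G$ of motions has a list of $T$ anchors in $O(g)$ and a subset $O_g\subseteq O(g)$ such that:*

1. $k_j(O_g)\ge\kappa_j$ *for all $j$;*
2. *among any $t\le n$ mutually orthogonal subsets of $O_g$, each lying in one class of the anchors, some subset has at most $y_t$ points.*

*Then for every $\epsilon>0$,*
$$|\mathcal G|\le C\,m^{2T+\epsilon}\prod_{t=1}^ny_t\prod_{j=0}^n(m/\kappa_j)^2.$$

**Proof:** A sender who knows $g$ sends random messages to a receiver who knows $X$. Each possible next message has a *weight* $\nu$ determined by the transcript so far, and these weights sum to at most one. A message sent with probability $q$ *costs* $\log(q/\nu)$.

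Suppose every complete transcript determines $g$ and costs at most $K$. Give a transcript the product of its weights. Then the transcripts of each $g$ have total weight at least $e^{-K}$, so $|\mathcal G|\le e^K$.

*The protocol.* Fix a small $\eta>0$. Put $r=m^\eta$ and $L=Cr^{1+\eta}$, with $C$ from Lemma 4.5. To *reveal* a point $x$ is to send $(x,gx)$. Let $F$ be the affine hull of the points revealed so far.

The sender first reveals the anchors, at cost $2T\log m$. Then, while $F\ne\mathbb R^n$, she calls $\mathrm{STEP}(X,X,O_g\setminus F)$. In a call $\mathrm{STEP}(P,P',O)$, the receiver knows $P$ and $P'$, and $O$ is a nonempty subset of $(P\cap g^{-1}P')\setminus F$. The call proceeds as follows.

1. **Label.** Label the points of $P$ by their distances to the revealed points, and those of $P'$ by their distances to the revealed images. Let $P_\pi,P'_\pi,O_\pi$ be the subsets with label $\pi$. Put
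$$\nu_\pi=\sqrt{\frac{|P_\pi||P'_\pi|}{|P||P'|}},\qquad q_\pi=\frac{|O_\pi|}{|O|}.$$
The weights $\nu_\pi$ sum to at most one by Cauchy–Schwarz. Send a label with $q_\pi\ge\nu_\pi/2$, chosen with probability proportional to $q_\pi$. The excluded labels carry at most half of $O$, so this probability is at most $2q_\pi$.
2. **Leaf.** If $|O_\pi|\le r$, reveal a uniform point of $O_\pi$, with weight $1/(|P_\pi||P'_\pi|)$, and return.
3. **Cell.** Otherwise partition $P_\pi\times P'_\pi$ by Lemma 4.5, and give each cell weight $1/(rL)$. For a cell $c=Q\times Q'$, let $O_c=\{x\in O_\pi:(x,gx)\in c\}$. Send a cell with $|O_c|\ge|O_\pi|/(2L)$, chosen with probability proportional to $|O_c|$. This probability is at most $2|O_c|/|O_\pi|$.
4. **Recurse.** While more than half of $O_c$ lies outside $F$, call $\mathrm{STEP}(Q,Q',O_c\setminus F)$.

Each recursive call shrinks $P$ by a factor of at least $r$, so the depth is at most $1+1/\eta$. Every call leads to at least one leaf. Every leaf raises $\dim F$, so there are at most $n+1$ leaves. The sender can therefore announce all her branching decisions with $O(1)$ bits. The final transcript determines $g$.

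*The cost of each move.* Define $\Delta(P,P',O)=\log(|P||P'|/|O|^2)$ and $\gamma=2\log(2Cr^\eta)$. For any move, let $d$ be the resulting decrease in $\Delta$.

- A label move has $d=2\log(q_\pi/\nu_\pi)\ge-2\log2$. It costs at most $\log(2q_\pi/\nu_\pi)\le d+\gamma$.
- For a cell move put $u=\log(|O_\pi|/|O_c|)\le\log 2L$. Then $d\ge2\log r-2u\ge-\gamma$. The move costs at most $\log(2rL)-u\le d+\gamma+u$.
- Passing from $O_c$ to $O_c\setminus F$ costs nothing and has $d\ge-\gamma$.
- A leaf costs at most $\Delta(P_\pi,P'_\pi,O_\pi)+\log r$.

All the terms $d+\gamma$ are nonnegative, and every move lies on a path from a top-level call to a leaf. Along such a path, the decreases and the leaf's value of $\Delta$ add up to the value of $\Delta$ at the top-level call. For the leaf that raises $\dim F$ to $j$, this value is at most $2\log(m/\kappa_j)$ by condition 1. Since $\gamma/\eta=2\eta\log m+O(1)$, the total cost is at most
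$$2T\log m+2\sum_{j=0}^n\log\frac m{\kappa_j}+\sum_{\text{cell moves}}u+O(n\eta\log m)+O(1).\tag{2}$$

*The sum of the $u$'s.* Associate with each cell move the interval $(\log|O_c|,\log|O_\pi|]$, which has length $u$. Nested moves have disjoint intervals.

Suppose a number $\sigma$ lies in $t$ of the intervals. The corresponding moves are not nested, so $t\le n+1$. For each of them, consider $O_c\cap F$ at the moment its loop ends. This set has at least $e^\sigma/(4L)$ points and lies in one class of the anchors.

These $t$ sets are mutually orthogonal. Indeed, each later set lies in one class of revealed points whose hull contains the earlier sets. Condition 2 now gives $\sigma\le\log(4Ly_t)$. Here we put $y_{n+1}=1$, since one of any $n+1$ mutually orthogonal nonempty sets is a single point. Integrating over $\sigma$,
$$\sum u\le\sum_{t=1}^{n+1}\log(4Ly_t).$$
Substitute this in (2) and take $\eta$ small. ∎

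### 4.5. Linking with $O(n)$ Inputs

**Proof of Theorem 4.3(a):** Write $k_j=k_j(O(g))$, and let $F_j$ be a flat attaining $k_j$. A spanning $(n+1)$-tuple has at least $n+1-j$ points outside $F_j$. Choosing successively for $j=n,\dots,0$, we can order the tuple so that its $j$th point lies outside $F_j$. Hence $O(g)$ contains at most $(n+1)!\prod_jk_j$ spanning tuples.

It follows that $g$ contributes at most $C\prod_j(k_j/m)^2$ to $\mathbb E[V\mathbf 1_E]$. Group the motions by the dyadic sizes of $k_0,\dots,k_n$. Apply Lemma 4.8, with $T=0$ and $O_g=O(g)$, to each of the $O(\log^{n+1}m)$ groups. ∎

For part (b), we show that a few anchors break up almost all crowded flats.

**Lemma 4.9.** *Let $O\subseteq X$ be nonempty and $\frac56$-spread, and let $T\ge1$. There are $T$ anchors in $O$, possibly repeated, and a set $O'\subseteq O$ with $|O\setminus O'|\le|O|/12$, such that the following holds. Every subset of $O'$ that lies in one class and has affine dimension $\rho$ has at most $m^{288\rho/T}$ points.*

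**Proof:** Let $x,w_0,\dots,w_T$ be independent and uniform in $O$. Since $H(x)\le\log m$, the chain rule gives some $t<T$ and fixed anchors $w_0,\dots,w_t$ such that, for a fresh uniform $w\in O$,
$$H\big(\|x-w\|\ \big|\ w,\text{ label of }x\big)\le\frac{\log m}T.\tag{3}$$
Remove subsets $Q$ that violate the conclusion, one at a time, until none remains. Call the remainder $O'$.

Fix a removed set $Q$, of dimension $\rho\ge1$, and draw fresh points $w$ independently. Their distances to a point of $Q$ determine that point once no nonzero direction $v$ of the hull of $Q$ is orthogonal to all the vectors $w-w_0$. While such a $v$ exists, the next draw has $\langle v,w-w_0\rangle\ne0$ with probability at least $\frac16$. So at most $6\rho$ draws are needed on average, and $12\rho$ draws suffice with probability at least $\frac12$. By subadditivity of entropy,
$$H\big(\|x-w\|\ \big|\ w,\ x\in Q\big)\ge\frac{\log|Q|}{24\rho}\ge\frac{12\log m}T.$$
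Conditioning on which removed set, if any, contains $x$ can only lower the left side of (3). So at most a fraction $\frac1{12}$ of $O$ was removed. ∎

**Proof of Theorem 4.3(b):** Apply Lemma 4.4 with $\beta=\frac12$, $\zeta=\frac16$ and $a=200n$. It gives $\Pr(E^c)\le(200e)^ne^{-10.4n}\le e^{-4n}$.

Consider the motions with $k\le|O^*(g)|<2k$. Apply Lemma 4.9 to each core, with $T=\lceil12\sqrt{n(1+\ln n)}\rceil$, and let $O_g$ be the resulting subset. At least $k/6-k/12=k/12$ of its points lie outside any hyperplane. Among $t$ mutually orthogonal sets, one has dimension at most $n/t$. So Lemma 4.8 applies with $\kappa_j=k/12$ and $y_t=m^{288n/(Tt)}$. The number of these motions is therefore at most
$$C\,m^{48\sqrt{n(1+\ln n)}+2+\epsilon}(m/k)^{2n+2}.$$
By Lemma 4.4, each contributes at most $C(k/m)^{a/6}$ to $\mathbb E[V\mathbf 1_E]$, and $a/6\ge2n+2$. Take $\epsilon=\frac12$, sum over dyadic $k$, and apply Markov's inequality. ∎

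## 5. Lower Bounds and Discussion

*Example revisited:* The datasets of Section 3.4 have $\beta\to1-1/t$ and $V\ge(m/t)^t$. They attain the exponent of Theorem 4.1. For $t=1$ the records are in general position, and Theorems 4.2 and 4.7 are tight up to $m^\epsilon$. For $t=n/2$ we obtain Lenz's orthogonal circles. No line contains three of these records, so $y_j(X)\le2$ for $j>n/2$. Theorem 4.3(a) is then tight up to $m^\epsilon$.

*Too few inputs:* Let $X=\{1,\dots,N\}^n$, so that $m=N^n$ and $X$ is $(1/N)$-spread. The distance matrix of $a$ records takes at most $(nN^2)^{\binom a2}$ values. So, with probability at least $\frac12$,
$$V\ge c\,m^{a-a(a-1)/n}.$$
The exponent is linear in $n$ when $a/n$ stays away from $0$ and $1$, and it exceeds $n/4$ at $a=n/2$.

On the other hand, a flat of dimension $\rho$ contains at most $N^\rho$ grid points, so $y_t(X)\le m^{1/t}$. With $2n+2$ inputs, Theorem 4.3(a) gives exponent at most $1+\frac12+\dots+\frac1n+\epsilon$.

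*Randomness is needed:* For even $n$, put a tenth of the records on Lenz's circles and the rest in general position. This dataset is $(\frac1{10}+\frac nm)$-spread. Yet any spanning set of inputs taken from the circles has $\Omega(m^{n/2})$ valid assignments.

## 6. Conclusion

Against a sufficiently large but constant number of random known inputs, the ambiguity of a distance-preserving release is controlled by how strongly the data concentrate on a hyperplane. High dimension does not raise the exponent. For records in general position, $n+1$ inputs reduce the expected number of candidate datasets to $m^{1+o(1)}$.

We have not obtained the optimal exponent and the optimal number of inputs together for all datasets. The constant $a_0$ in Theorem 4.1 is large, and Theorem 4.3(b) improves on the trivial exponent $n$ only in very high dimension. It remains open whether $O(n)$ inputs give an exponent independent of $n$ for every $\frac12$-spread dataset. It is also open how quickly the surviving assignments can be listed.

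## Appendix A. Supplementary Material

### A.1. Proof of Lemma 4.5

Write $Z(f)$ for the zero set of $f$. We use two standard results.

- For finite $P\subset\mathbb R^D$ and $R\ge1$, some nonzero polynomial $f$ of degree $O(R^{1/D})$ leaves at most $|P|/R$ points in each component of $\mathbb R^D\setminus Z(f)$. There are $O(R)$ components [8].
- The real points of a $D$-dimensional variety of bounded degree meet $O((\deg f)^D)$ components of $\mathbb R^n\setminus Z(f)$ [18, Theorem A.2].

We prove the lemma for $P\subset W$ and $P'\subset W'$, where $W,W'\subseteq\mathbb C^n$ are irreducible varieties of dimensions $D,D'$ and degree at most $e$. The constant $A$ in the conclusion may depend on $D+D'$ and $e$. We use induction on $D+D'$ and then on $r$.

Any finite set can be split into at most $3r$ parts of the required size. This settles the case $\min(D,D')=0$, where a graph meets at most one cell. It also settles the case $r\le R$, for a constant $R$ chosen below, provided $A\ge9R^2$.

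Otherwise choose a generic real linear map to $\mathbb C^D$, which is dominant on $W$ and injective on $P$. Pull back a partitioning polynomial for the image of $P$. This gives a polynomial $f$ of degree $O(R^{1/D})$ that does not vanish identically on $W$. It splits $P\setminus Z(f)$ into $O(R)$ parts of size at most $|P|/R$. Choose $f'$ for $P'$ in the same way.

The pairs $(x,x')$ with $f(x)f'(x')\ne0$ fall into at most $C_1R^2$ products of parts. Consider such a pair on the graph of $g$. Then $x$ lies on $W\cap g^{-1}W'$, which has bounded degree and dimension at most $\min(D,D')$. The product containing the pair is determined by the component of $\mathbb R^n\setminus Z(f\cdot(f'\circ g))$ containing $x$. That polynomial has degree $O(R^{1/\min(D,D')})$. So the graph meets at most $C_1R$ products, where $C_1$ depends only on $n$ and $e$. Partition each product recursively, with parameter $r/R$.

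The remaining pairs form $(P\cap Z(f))\times P'$ and $(P\setminus Z(f))\times(P'\cap Z(f'))$. By Bézout's theorem, these split into boundedly many instances of bounded degree and smaller $D+D'$. By induction they need at most $A_1r^{2+\eta}$ cells, of which a graph meets at most $A_1r^{1+\eta}$. Here $A_1$ depends on $R$ but not on $A$.

For $i=2$ (all cells) and $i=1$ (cells met by a graph), the total is at most
$$C_1R^iA(r/R)^{i+\eta}+A_1r^{i+\eta}.$$
This is at most $Ar^{i+\eta}$ once $R^\eta\ge2C_1$ and $A\ge2A_1$. ∎

### A.2. Proof of Lemma 4.6

**Lemma A.1** (a case of [13]). *Let $K\ge3$ and $M=\binom K2$, and let $\mathcal E$ be a finite set of flats in $\mathbb R^M$. Call a point a joint if there are affine coordinates $(\xi_{\{i,j\}})$ centered at it such that $\mathcal E$ contains each of the $K$ flats*
$$\Phi_j=\{\xi_{\{i,j\}}=0\text{ for all }i\ne j\}.$$
*Then there are at most $C_K|\mathcal E|^{K/2}$ joints.*

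**Proof:** For completeness we give the argument, following [12, 13]. Fix coordinates, and hence $K$ flats, at each joint. Call two joints adjacent if they share a flat. Different connected components use disjoint sets of flats, so we may assume that the $N$ joints are connected.

Fix a large degree $R$, and an integer $\alpha_B$ for each joint $B$. Order the pairs $(B,\rho)$, $\rho\ge0$, by $\rho-\alpha_B$, breaking ties by a fixed order of the joints.

On a flat $\Phi$, the polynomials of degree at most $R$ form a space of dimension $d_R=\binom{R+M'}{M'}$, where $M'=\binom{K-1}2$. Go through the pairs $(B,\rho)$ for the joints that use $\Phi$. For each pair, list the degree-$\rho$ Taylor coefficients at $B$ along $\Phi$ in lexicographic order. Keep each such functional if it is independent of all earlier ones. Let $\Gamma_{B,\Phi}$ be the set of exponents kept at $B$. Then $\sum_B|\Gamma_{B,\Phi}|=d_R$. Put
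$$w_B=\prod_{j=1}^K\frac{|\Gamma_{B,\Phi_j}|}{d_R}.$$

*Some $w_B$ is large.* Let $G_B$ be the set of exponents in $\mathbb N^M$ whose restriction to each $\Phi_j$ lies in $\Gamma_{B,\Phi_j}$. We claim that $\sum_B|G_B|\ge\binom{R+M}M$.

Otherwise some nonzero $f$ of degree at most $R$ has all these Taylor coefficients equal to zero. Take the first pair $(B,\rho)$ at which $f$ has a nonzero coefficient, and the lexicographically first such exponent $\omega$. For some flat $\Phi$ of $B$, the restriction $\omega_\Phi$ was not kept. Differentiate $f$ by the multi-index $\omega-\omega_\Phi$ and restrict to $\Phi$. The order on pairs is unchanged by a common shift of $\rho$. So every functional preceding $\omega_\Phi$ vanishes on the result, while the functional $\omega_\Phi$ does not. This contradicts the fact that it was not kept.

Each coordinate direction lies in $K-2$ of the flats of $B$, so Shearer's inequality gives $|G_B|^{K-2}\le w_Bd_R^K$. Since $KM'=(K-2)M$, it follows that $\sum_Bw_B^{1/(K-2)}\ge c$. Thus, for every $\alpha$, some joint has
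$$w_B\ge\theta:=(c/N)^{K-2}.$$

*Balancing.* Lowering $\alpha_B$ by one postpones the functionals at $B$, so it lowers no other $w_{B'}$. We claim that it lowers each $|\Gamma_{B,\Phi}|$ by at most $d_R-d_{R-N}=o(d_R)$.

The number of functionals kept at $(B,\rho)$ is the dimension of the space of degree-$\rho$ Taylor parts at $B$ of polynomials with certain prescribed vanishing orders. The change raises the orders at the other joints by at most one. Multiply by a polynomial of degree at most $N$ that vanishes at those joints but not at $B$. This shows that the new count in degree $R$ is at least the old count in degree $R-N$. The old counts are nondecreasing in the degree, and their total increase from $R-N$ to $R$ is $d_R-d_{R-N}$. This proves the claim.

Now repeatedly lower $\alpha_B$ for a joint with $w_B\ge\theta$. If $R$ is large, a joint that has been lowered keeps $w_B\ge\theta/2$ forever. If an adjacent joint $B'$ had $\alpha_{B'}-\alpha_B>R$, we would have $w_B=0$. So the nonempty set of joints lowered infinitely often is closed under adjacency, and it contains every joint.

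Eventually, then, every $w_B\ge\theta/2$. By the arithmetic–geometric mean inequality,
$$NK(\theta/2)^{1/K}\le\sum_{B,j}\frac{|\Gamma_{B,\Phi_j}|}{d_R}\le|\mathcal E|.$$
This gives $N\le C_K|\mathcal E|^{K/2}$. ∎

Now we prove Lemma 4.6.

**Proof:** Only finitely many motions $gx=Ux+\tau$ are being counted. Treat the two signs of $\det U$ separately. After applying a generic orthogonal map of that sign to $P'$, we may assume that every $I+U$ is invertible.

Put $S=(I-U)(I+U)^{-1}$, which is skew-symmetric, and $s=-(I+S)\tau$. Then
$$gx=x'\iff x-x'=S(x+x')+s.$$
Represent $g$ by the skew-symmetric matrix
$$B=\begin{pmatrix}S&s\\-s^{\mathsf T}&0\end{pmatrix},$$
which determines $g$. Each pair $(x,x')\in P\times P'$ defines a flat in the space of such matrices. With $v=(x+x',1)$, the direction space of this flat is $\{B:Bv=0\}$. The last of these equations follows from the others because $v^{\mathsf T}Bv=0$.

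Suppose $x_0,\dots,x_n\in P\cap g^{-1}P'$ span. Then the points $x_j+gx_j=(I+U)x_j+\tau$ also span, so the corresponding vectors $v_0,\dots,v_n$ form a basis. In the coordinates $v_i^{\mathsf T}Bv_j$, the flat of $(x_j,gx_j)$ fixes exactly the coordinates that involve $j$. So $g$ is a joint of a family of at most $p^2$ flats. Lemma A.1 with $K=n+1$ bounds the number of such motions by $Cp^{n+1}$. ∎
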